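# The Query Complexity of Adaptive $\ell_p/\ell_p$ Sparse Recovery for $p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a vector $x\in\mathbb R^n$ from adaptively chosen linear queries, with $\ell_p$ error at most $1+\varepsilon$ times that of the best $k$-sparse approximation. For $p=1$, and more generally for $0<p<2$, the bounds of [PW13, NSWZ18] leave gaps in each of $n$, $k$ and $\varepsilon$. We propose the ReSeL (reweight, select, locate) algorithm and prove a matching lower bound. Together they determine the query complexity within factors depending only on $p$, for all $n\ge k\cdot\mathrm{poly}(1/\varepsilon)$. The complexity is $\Theta(k/\varepsilon^{p/2})$, with no dependence on the dimension, exactly when $k/\varepsilon$ is at least a fixed power of $\log n$. We also determine the cost of restricting the sparsity of the output.

## 1 Introduction and Main Results

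A learner who can evaluate a linear function $v\mapsto\langle v,x\rangle$ at points of its choice needs $n$ queries to learn it exactly. Far fewer are needed to compete with the best sparse function. This form of agnostic active learning is known as adaptive sparse recovery, and it arises in compressed sensing, genetic testing and data streams [IPW11]. The $\ell_1$ error is of particular interest, since it equals the worst-case prediction error over features in $[-1,1]^n$.

Fix $0<p<2$, integers $n\ge16$ and $1\le k\le n$, and $\varepsilon\in(0,1]$. A randomized algorithm chooses $v_1,\dots,v_m\in\mathbb R^n$ one at a time and receives the exact answers $y_t=\langle v_t,x\rangle$. Each query may depend on the earlier answers. Let $x_{-k}$ be $x$ with its $k$ largest entries in absolute value set to zero. For every $x$, the output $\hat x$ must satisfy
$$
\|x-\hat x\|_p\le(1+\varepsilon)\|x_{-k}\|_p \tag{1}
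$$
with probability at least $2/3$. Let $m_p^\star(n,k,\varepsilon,\bar k)$ be the least $m$ for which this is possible with $\bar k$-sparse outputs. The standard problem has $\bar k=\infty$. For $p=1$, its best published bounds are [PW13, NSWZ18]
$$
\frac{k}{\sqrt\varepsilon\,\log(k/\varepsilon)}\ \lesssim\ m_1^\star\ \lesssim\ \frac{k}{\sqrt\varepsilon}\,\log^{5/2}(1/\varepsilon)\,\log\log n .
$$
Our objective is the exact order of $m_p^\star$.

Put $L=\log\log n$. For real $K\ge1$, define
$$
\Phi(K)=1+\frac{L}{\log(2K)\,\log\big(2+\min\{K,\ L/\log(2K)\}\big)},\qquad F(K)=K\Phi(K),\qquad A(K)=\frac K\varepsilon\Big(\frac kK\Big)^{2/p},
$$
and let
$$
\Psi=\inf_{k\le K\le\bar k}\ \{F(K)+A(K)\}.
$$
Here $K$ is the number of coordinates that the learner decides to recover, $A(K)$ is the cost of choosing them, and $F(K)$ is the cost of finding their positions. We begin with the upper bound.

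**Theorem 1.** *If $21k\le\bar k\le\infty$, then $m_p^\star(n,k,\varepsilon,\bar k)\le C\Psi$, where $C$ depends only on $p$.*

The choices $K=k\max\{1,(\varepsilon L)^{-p/2}\}$ and $K=k\varepsilon^{-p/2}$ give simpler bounds.

**Corollary 1.** *With unrestricted output, $O(kL+k\varepsilon^{-p/2}L^{1-p/2})$ queries suffice. If $k/\varepsilon\ge(\log n)^\delta$ for a fixed $\delta>0$, then $O(k/\varepsilon^{p/2})$ queries suffice.*

The lower bound allows any number of rounds of adaptivity.

**Theorem 2.** *There are $c,C_p>0$, depending only on $p$, such that $m_p^\star(n,k,\varepsilon,\bar k)\ge c\Psi$ whenever $\bar k\ge k$ and $n\ge k(2/\varepsilon)^{C_p}$.*

Since $K^{1-p/2}A(K)^{p/2}=k\varepsilon^{-p/2}$ for every $K$, the two theorems have the following consequences.

**Corollary 2.** *Let $n\ge k(2/\varepsilon)^{C_p}$. With unrestricted output, $\Omega(k/\varepsilon^{p/2})$ queries are necessary, and this order is attainable if and only if $\log(2k/\varepsilon)=\Omega(L)$. If $21k\le\bar k=O(k)$, the complexity is $\Theta(F(k)+k/\varepsilon)$.*

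The costs of dimension and accuracy neither add nor multiply. For example, for $p=k=1$ and unrestricted output,
$$
m_1^\star\asymp\begin{cases}L,&\varepsilon\ge1/L,\\ \sqrt{L/\varepsilon}\,/\log L,&\varepsilon=L^{-\beta}\text{ for a fixed }\beta>1,\\ 1/\sqrt\varepsilon,&\varepsilon\le(\log n)^{-\delta}\text{ for a fixed }\delta>0.\end{cases}
$$

These results settle the number of queries in the stated range. Our algorithm uses many rounds, and we leave open how many rounds are needed to attain $\Psi$.

### 1.1 Related works

For $p=2$, Indyk, Price and Woodruff [IPW11] showed that $O((k/\varepsilon)\log\log n)$ adaptive queries suffice. The lower bounds $\Omega(k/\varepsilon)$ and $\Omega(\log\log n)$ are due to [ACD13] and [PW13], respectively, and [KP19] treats a constant number of rounds. A factor $\log\log n$ also appears in the upper bounds of [KNW24, KW24] for adaptive approximation of $\ell_p$ balls.

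For $p=1$, Price and Woodruff [PW11] discovered that a learner can miss some of the top $k$ coordinates and compensate by recovering smaller ones. This explains the exponent $1/2$ of $1/\varepsilon$. The closest earlier work is that of Nakos, Shi, Woodruff and Zhang [NSWZ18]. For all $0<p<2$ they proved the upper bound $O(k\varepsilon^{-p/2}\,\mathrm{polylog}(1/\varepsilon)\log\log n)$ and the lower bound $\Omega(k\varepsilon^{-p/2}/\log^2(k/\varepsilon))$. The lower bounds for $p<2$ in [PW13, NSWZ18] do not grow with $n$.

Our algorithm uses the compensation principle of [PW11]. It takes from [IPW11] the dimension reduction by hashing and the repeated boosting of the signal-to-noise ratio, and from [GLPS10] the geometric reduction of the number of buckets. Its random weights are a variant of precision sampling [AKO11]. It shares queries among buckets by superposition and successive cancellation, which are classical in information theory [Cov72].

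Our lower bound adapts the Hellinger argument of [BJKS04] for the Gap-$\ell_\infty$ communication problem, a problem that [PW13] also uses. We bound information by cube slicing [Bal89] instead of counting bits. We also use a max-information argument in the sense of [DFH+15] and a leave-one-out argument for leverage scores as in [CLM+15].

### 1.2 Organization

Section 2 describes ReSeL and proves Theorem 1. Section 3 constructs the hard distribution and proves Theorem 2. Appendix A contains auxiliary lemmas, and Appendix B proves the three main lemmas.

### 1.3 Notations

Logarithms are natural, and $[n]=\{1,\dots,n\}$. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. "Largest" entries are largest in absolute value. Constants $c,C$ and those in $O(\cdot)$ may depend on $p$. We write $F_n$ when the dimension matters, $\preceq$ for the semidefinite order, $\mathsf{TV}$ for total variation, and $\mathsf H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

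We often use $|s+t|^p\le2(|s|^p+|t|^p)$ and $(1+\varepsilon)^p\le1+3\varepsilon$. We also use
$$
c\sqrt{K'/K}\le F(K')/F(K)\le K'/K\qquad(1\le K\le K'). \tag{2}
$$
To see (2), put $\lambda=\log(2K)$. Then $\Phi-1$ is the maximum of $L/(\lambda\log(2+K))$ and $(L/\lambda)/\log(2+L/\lambda)$. Both are nonincreasing in $K$, and both drop by a factor $O(\log^2(2K'/K))$ between $K$ and $K'$.

## 2 The ReSeL Algorithm

### 2.1 Description of the algorithm

The algorithm calls the following subroutine twice.

**Lemma 1.** *For every $M\ge1$ there is a procedure $\mathrm{Heavy}(x,M)$ that makes $O(F_n(M))$ queries and returns $O(M)$ indices, with the following guarantee. If $\eta>0$ and $\sum_i\min\{x_i^2,\eta^2\}\le M\eta^2$, then there is an event $\mathcal E$ of probability at least $0.99$ such that*
$$
x_i^2\,\mathbb P(\mathcal E,\ i\text{ is not returned})\le\eta^2\qquad\text{for all }i.
$$

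The first call is made in a small hashed space, where its cost is linear in $M$. Random weights ensure that it returns enough medium coordinates to pay for the large ones that it misses. The second call locates only $O(K)$ of these coordinates in the original space.

**Algorithm 1 (ReSeL).**

*Input:* $n,k,\varepsilon,p$ and $K\in[k,k/\varepsilon]$.

*Parameters:* $a=(k/K)^{1/p}$, $M=401(K+A(K))$, $K_1=\lceil20K\rceil$, $g=\lceil(2k/\varepsilon)^C\rceil$ and $n'=100g^2$, for a large constant $C$.

1. **Reweight.** Draw independent $W_i\in[1,1/a]$ with $\mathbb P(W_i\ge w)=a^pw^{p-2}$ for $1<w\le1/a$, and set $z_i=W_ix_i$. Draw a uniform map $\varphi:[n]\to[n']$ and uniform signs $\chi_i$. For $v\in\mathbb R^n$, define $v'\in\mathbb R^{n'}$ by $v'_j=\sum_{\varphi(i)=j}\chi_iv_i$.
2. **Select.** Run $\mathrm{Heavy}(z',CM)$. Query $x'_j$ for each returned $j$, and select the $K_1$ largest, or all of them if there are fewer.
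3. **Locate.** Let $x''$ be the restriction of $x$ to the indices hashed to a selected $j$. Run $\mathrm{Heavy}(x'',K_1+1)$ and query $x_i$ for each returned $i$.

*Output:* the restriction of $x$ to the $K_1$ largest of these coordinates.

Every query to $x'$, $z'$ or $x''$ is a linear query to $x$.

### 2.2 Error analysis

*Proof of Theorem 1.* Given $K\in[k,\bar k]$, replace it by $\max\{k,\min\{K/21,k/\varepsilon\}\}$. By (2) and $A(k/\varepsilon)\le k/\varepsilon$, this increases $F(K)+A(K)$ by at most a constant factor. Now $K\in[k,k/\varepsilon]$ and $K_1\le\bar k$.

Since $M\ge k\varepsilon^{-p/2}$, we have $\log n'=O(\log M)$, so $F_{n'}(CM)=O(M)$. The algorithm therefore makes $O(A(K)+F(K))$ queries.

Let $H$ index the $k$ largest entries of $x$. We show that if $\|x_{H^c}\|_p^p\le k/\varepsilon$, then with probability at least $2/3$,
$$
\|x-\hat x\|_p^p\le\|x_{H^c}\|_p^p+O(k). \tag{3}
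$$
The argument is unchanged by rescaling $x$, so (3) gives (1) after dividing $\varepsilon$ by a constant. When $x_{H^c}=0$, let the scale tend to infinity.

*Hashing.* Let $G$ index the $g$ largest entries. Since $a\ge\varepsilon^{1/p}$ and $C$ is large,
$$
\|x_{G^c}\|_2^2\le\frac k\varepsilon\Big(\frac{k/\varepsilon}{g-k}\Big)^{2/p-1}\le\frac{a^4}{1600}.
$$
With probability at least $0.97$, the map $\varphi$ is injective on $G$, and both $(x_{G^c})'$ and $(z_{G^c})'$ have Euclidean norm at most $a/4$.

Let $\eta$ be the smallest number in $[1,\infty)$ such that
$$
\sum_i\min\{x_i^2/\eta^2,1\}\le M. \tag{4}
$$
We have $\mathbb EW_i^2\le1+2/p$. Outside a further event of probability $0.01$, Markov's inequality thus gives $\sum_j\min\{(z'_j)^2,\eta^2\}=O(M\eta^2)$. Hence Lemma 1 applies in step 2 with threshold $\eta/100$.

Call $i\in G$ *found* if $\varphi(i)$ is returned in step 2, and *selected* if $\varphi(i)$ is selected. If $|z_i|\ge1$, then $|z'_{\varphi(i)}|\ge|z_i|/2$. So, given the randomness of step 1,
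$$
z_i^2\,\mathbb P(\mathcal E,\ i\text{ is not found})\le4\cdot10^{-4}\eta^2\qquad(i\in G,\ |z_i|\ge1). \tag{5}
$$

*What is missed.* By (5), outside $\mathcal E^c$ and an event of probability $0.01$, the unfound $i\in H$ with $|x_i|\ge1$ have $\sum x_i^2\le k\eta^2$. Hölder's inequality gives
$$
\sum_{i\in H\text{ not found}}|x_i|^p\le k+k\eta^p\le2k\eta^p. \tag{6}
$$

*What is found instead.* Suppose that $\eta>1$, so that (4) is an equality. The set $H$ contributes at most $k$ to (4). The other entries below $a\eta$ contribute at most $(a\eta)^{2-p}k/(\varepsilon\eta^2)\le A(K)$. Hence
$$
E=\{i\notin H:\ |x_i|\ge a\eta\}\subseteq G
$$
contributes at least $400K$.

For $i\in E$, let $X_i=\min\{|x_i|/\eta,1\}^p\,\mathbf 1(|z_i|\ge\eta)$. These variables are independent and lie in $[0,1]$. The law of $W_i$ gives $\mathbb EX_i\ge a^p\min\{x_i^2/\eta^2,1\}$, so $\sum\mathbb EX_i\ge400k$. By Chebyshev's inequality, $\sum X_i\ge200k$ with probability at least $0.99$. By (5) and Markov's inequality, the found indices carry at least half of this sum, outside a further event of probability $0.01$. Thus
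$$
\sum_{i\in E\text{ found}}|x_i|^p\ge100k\eta^p\qquad\text{if }\eta>1. \tag{7}
$$

*Selection.* Let Loss be the sum of $|x_i|^p$ over unselected $i\in H$. Let Gain be the sum over selected $i\in G\setminus H$. There are two cases.

- Every found $i$ with $|x_i|\ge a\eta$ is selected. Then (6) gives $\text{Loss}\le3k\eta^p$. This equals $3k$ if $\eta=1$, and is at most Gain by (7) if $\eta>1$.
- The largest found but unselected entry has magnitude $\mu\ge a\eta$. Then each of the $K_1$ selected buckets contains an element of $G$ of magnitude at least $\mu-a/2\ge\mu/2$. So $\text{Gain}\ge19K(\mu/2)^p\ge4K\mu^p$. Since $K\mu^p\ge k\eta^p$, we also have $\text{Loss}\le2k\eta^p+k\mu^p\le3K\mu^p$.

In both cases, $\text{Loss}\le\text{Gain}+3k$.

*Location.* The vector $x''$ has at most $K_1$ entries from $G$, and the rest has norm at most $a$. So Lemma 1 applies in step 3 with threshold $a$. With probability at least $0.98$, the selected indices that are not returned have $\sum x_i^2\le100K_1a^2$. By Hölder's inequality they have $\sum|x_i|^p\le100K_1a^p=O(k)$.

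Keeping the $K_1$ largest returned entries is at least as good as keeping those in $G$. Therefore
$$
\|x-\hat x\|_p^p\le\|x_{H^c}\|_p^p+\text{Loss}-\text{Gain}+O(k).
$$
The failure probabilities sum to less than $1/3$, which proves (3). $\square$

## 3 Lower Bound

A learner can satisfy (1) by identifying the large coordinates or by locating many smaller ones. We construct one distribution on which both tasks are hard. After fixing the random seed, we may assume that the algorithm is deterministic.

Take $D$ disjoint blocks of $N=\lfloor n/D\rfloor$ coordinates, and set any remaining coordinates to zero. For a parameter $R\ge5$, let $\Gamma=\max\{R,(\log N)^2\}$, and draw
$$
x=\sum_{b=1}^Du_be_{i_b}+\zeta,\qquad\zeta_i=\sigma_ig_i,\qquad\sigma_i=(\Gamma+NU_i)^{-2/p}. \tag{8}
$$
The *spike* $i_b$ is uniform in block $b$, the $U_i$ are uniform on $[0,1]$, and the $g_i$ are standard normal. The vector $u$ has a density that is bounded by $1$ and supported in $[-R,R]^D$. All of these are independent. Since $N\,\mathbb E\sigma_i^p\le1/\Gamma$,
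$$
\mathbb P\big(\|\zeta\|_p^p\le100D/\Gamma\big)\ge0.99. \tag{9}
$$

The noise is small in $\ell_p$, but it makes spikes expensive to locate, even when the learner may choose which ones to locate.

**Lemma 2.** *For every $C_0$ there are $c,N_0>0$, depending only on $p$ and $C_0$, with the following property. Let $K$ be an integer with $K\le D\le RK$, and suppose that $R\le C_0K^{2/p}L$ and $N\ge\max\{N_0,R\}$. If an algorithm makes at most $cF(K)$ queries to (8) and outputs a list $\Lambda$ of at most $K\sqrt N$ indices, then $\Lambda$ contains $K$ or more spikes with probability at most $0.1$.*

The next lemma shows that bounded entries can hide a much larger one.

**Lemma 3.** *Let $\xi$ be the sum of two independent uniform vectors in $[-1,1]^D$, and let $h\ge1$ be an integer. For a deterministic adaptive algorithm with $m$ queries, let $P_0$ and $P_b$ be the laws of the answers on inputs $\xi$ and $\xi+he_b$. Then, for an absolute constant $C$,*
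$$
\sum_{b=1}^D\mathsf{TV}(P_0,P_b)^2\le Ch^2m .
$$

**Remark 1.** For Gaussian $\xi$, this inequality follows from the chain rule for KL divergence, as in [ACD13]. That version would not give a tight bound here, because the learner could inspect many amplitudes cheaply and locate only the unusually large ones.

In both subsections below, $\Lambda$ indexes the $\lfloor K\sqrt N\rfloor$ largest entries of $\hat x$. We always have $D\le4k/\varepsilon^2$, so a large $C_p$ makes $N$ exceed any fixed power of $2/\varepsilon$.

### 3.1 Constant accuracy

We first show that $m_p^\star\ge cF(k)$. Take $D=k$, $K=\lceil k/2\rceil$, $R=5$ and $u_b=\xi_b+3\in[1,5]$. On the events (1) and (9),
$$
\Big\|\hat x-\sum_bu_be_{i_b}\Big\|_p^p\le10\|\zeta\|_p^p\le k/10 .
$$
So fewer than $k/2$ entries of this difference have magnitude $1/2$ or more. It follows that $\hat x$ has at most $2k$ entries of magnitude above $1/2$, and that these include at least $K$ spikes. All of them lie in $\Lambda$, and Lemma 2 gives the claim.

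### 3.2 High accuracy

Let $\varepsilon_0>0$ be a small constant. If $A(k)\le F(k)/\varepsilon_0$, then Section 3.1 proves Theorem 2. Otherwise $\varepsilon<\varepsilon_0$, and we let $K_*$ be the largest number in $[k,\bar k]$ with $F(K_*)\le A(K_*)$. Then
$$
\Psi\le2A(K_*),\qquad K_*\le k\varepsilon^{-p/2},
$$
and either $K_*=\bar k$ or $F(K_*)=A(K_*)$. Set
$$
K=\lceil K_*\rceil,\qquad D=\lceil K/\varepsilon\rceil,\qquad h=\lceil(10^5K/k)^{1/p}\rceil,\qquad R=200/\varepsilon .
$$
Let $u=\xi+h\mathbf 1_H$, where $H$ is a uniform $k$-subset of $[D]$. Call the spikes $i_b$ with $b\in H$ the *heads*. For small $\varepsilon_0$ we have $h+2\le R$ and $k(h+2)^p\le D$. Also $D/h^2=\Theta(A(K_*))$.

Suppose that $m\le cA(K_*)$ for a small $c$. We exhibit three likely events that together contradict (1).

**(a)** By (9), $\|\zeta\|_p^p\le K$ with probability at least $0.99$.

**(b)** With probability at least $0.9$, at most $K$ spikes lie in $\Lambda\cap\operatorname{supp}\hat x$. This is automatic if $K_*=\bar k$. Otherwise $1/\varepsilon=(K_*/k)^{2/p}\Phi(K_*)\le4K^{2/p}L$, and Lemma 2 applies.

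**(c)** Let $\Lambda'\subseteq[D]$ index the $\lfloor D/100\rfloor$ largest values of $|\hat x_{i_b}|$. With probability at least $0.9$, we have $|\Lambda'\cap H|<k/2$.

To prove (c), pick $b$ uniformly from $H$, and condition on the spike positions, on $\zeta$ and on $H\setminus\{b\}$. The algorithm is then an adaptive algorithm with input $\xi+he_b$, where $b$ is uniform on at least $D/2$ indices. By Lemma 3,
$$
\mathbb P(b\in\Lambda')\le0.02+\sqrt{2Ch^2m/D}\le0.05,
$$
and Markov's inequality gives (c).

Now assume (1), (a) and (b). The entries of $x$ outside the heads have $\sum|x_i|^p\le10D$, and $\|x\|_p^p\le12D$. Hence $\|\hat x\|_p^p\le110D$, and every $i\notin\Lambda$ has $|\hat x_i|^p\le110D/(K\sqrt N)\le\varepsilon^2$. For such $i$,
$$
|x_i|^p-|x_i-\hat x_i|^p\le2\varepsilon(1+|x_i|^p),
$$
by subadditivity if $p\le1$ and by convexity if $p>1$.

We bound the total saving $\sum(|x_i|^p-|x_i-\hat x_i|^p)$ outside the heads. The coordinates that are not spikes save at most $K$. The spikes in $\Lambda\cap\operatorname{supp}\hat x$ save at most $10K$. The remaining spikes save at most $22\varepsilon D\le44K$. Moreover, (1) allows an excess error of at most $30\varepsilon D\le60K$. Therefore
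$$
\sum_{b\in H}|x_{i_b}-\hat x_{i_b}|^p\le115K,\qquad\text{and so}\qquad\sum_{b\in H}|u_b-\hat x_{i_b}|^p\le232K .
$$

A head with $|\hat x_{i_b}|<h/2$ contributes at least $(h/4)^p\ge10^5K/(16k)$ to the last sum. So at least $k/2$ heads have $|\hat x_{i_b}|\ge h/2$. On the other hand, at most $110D/(h/2)^p\le D/200$ entries of $\hat x$ are this large. Thus $|\Lambda'\cap H|\ge k/2$, contradicting (c).

It follows that (1) holds with probability at most $0.21$. This proves Theorem 2. $\square$

## References

- [ACD13] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- [AKO11] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
- [Bal89] K. Ball. Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, LNM 1376, 1989.
- [BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
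- [CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- [Cov72] T. Cover. Broadcast channels. *IEEE Trans. Inf. Theory*, 1972.
- [DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- [GLPS10] A. Gilbert, Y. Li, E. Porat, M. Strauss. Approximate sparse recovery: optimizing time and measurements. *STOC*, 2010.
- [IPW11] P. Indyk, E. Price, D. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.
- [KNW24] R. Kunsch, E. Novak, M. Wnuk. Randomized approximation of summable sequences – adaptive and non-adaptive. arXiv:2308.01705.
- [KP19] A. Kamath, E. Price. Adaptive sparse recovery with limited adaptivity. *SODA*, 2019.
- [KW24] R. Kunsch, M. Wnuk. Adaptive and non-adaptive randomized approximation of high-dimensional vectors. arXiv:2410.23067.
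- [NSWZ18] V. Nakos, X. Shi, D. Woodruff, H. Zhang. Improved algorithms for adaptive compressed sensing. *ICALP*, 2018.
- [PW11] E. Price, D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011.
- [PW13] E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.

## A Auxiliary Lemmas

By Gram–Schmidt, we may take the queries of a deterministic algorithm to be orthonormal. Let $V(y)$ be the matrix whose rows are its queries when the answers are $y$.

**Lemma 4.** *Suppose that the input has density $f$. For fixed $V$, let $f_V(y)=\int_{\{Vx=y\}}f$ be the density of $Vx$. Then the adaptive answers have density $y\mapsto f_{V(y)}(y)$.*

*Proof.* After the last answer, complete the queries to an orthonormal basis. The map from $x$ to all the answers preserves Lebesgue measure. This follows by induction on the dimension, applying Fubini's theorem along the first query. Now integrate out the added answers. $\square$

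We use Ball's theorem [Bal89]: every section of a unit cube by an affine subspace of codimension $m$ has volume at most $2^{m/2}$. It is usually stated for central sections, which are the largest by the Brunn–Minkowski inequality.

**Lemma 5.** *If $V$ has $m$ orthonormal rows and $\alpha$ is uniform on $[-1,1]^D$, then $V\alpha$ has density $f(y)\le2^{1+m/2}e^{-\|y\|_2^2/8}$.*

*Proof.* The density is even and log-concave, and $f\le2^{-m/2}$ by Ball's theorem. So $f(y)f(w)\le2^{-m/2}f((y+w)/2)$. For $y\ne0$, integrating over $\{w:\langle w,y\rangle\ge0\}$ gives
$$
f(y)/2\le2^{m/2}\,\mathbb P\big(\langle V\alpha,y\rangle\ge\|y\|_2^2/2\big).
$$
Apply Hoeffding's inequality. $\square$

**Lemma 6.** *Fix finitely many vectors $v_i\in\mathbb R^m$. Say that $S$ covers $i$ if $v_iv_i^\top\preceq\sum_{j\in S}v_jv_j^\top$. Let $S$ contain each index independently with probability $q$, and let $g\ge1$ be an integer. With probability at least $1-2^{-g}$, at most $4mg/q$ indices are not covered.*

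*Proof.* The leverage scores of the vectors in $S$ sum to at most $m$. A member $i$ with leverage at most $1/2$ is covered by $S\setminus\{i\}$. Hence
$$
q\sum_i\mathbb P(S\setminus\{i\}\text{ does not cover }i)\le2m,
$$
and Markov's inequality proves the case $g=1$. In general, $S$ can be coupled to contain $g$ independent samples of rate $q/g$. $\square$

**Lemma 7.** *Let $P\preceq P'$ be positive definite matrices of order at most $K$, with $\operatorname{rank}(P'-P)\le w$. Then at most $2w$ indices $b$ satisfy $P_{bb}\,(P'^{-1})_{bb}\le1/(2K)$.*

*Proof.* We have $P\preceq\Delta:=K\operatorname{diag}(P)$, and so $P'\preceq\Delta+(P'-P)$. Hence $\Delta^{1/2}P'^{-1}\Delta^{1/2}\succeq I-\Pi$ for an orthogonal projection $\Pi$ of rank at most $w$. Each index in question has $\Pi_{bb}\ge1/2$. $\square$

## B Proof of Main Lemmas

### B.1 Proof of Lemma 1

We first solve many one-sparse problems at once.

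**Lemma 8.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Given disjoint buckets $X_1,\dots,X_K\subseteq[n]$, an algorithm with $O(F_n(K))$ queries returns at most one index per bucket. If $i\in X_b$ is dominant, meaning that $x_i\ne0$ and $\|x_{X_b\setminus\{i\}}\|_2\le\kappa|x_i|$, then $i$ is returned with probability at least $3/4$. The other buckets may be arbitrary.*

*Proof.* Let $q=28+\lfloor\sqrt{\min\{K,L/\log(2K)\}}\rfloor$, and let $B_1$ be a large absolute integer. Set
$$
q_\ell=\min\{q,B_\ell\},\qquad B_{\ell+1}=B_\ell^{q_\ell},\qquad\kappa=B_1^{-10}.
$$
Query each bucket once with standard normal coefficients. Let $z$ be $x$ with each nonzero bucket divided by the absolute value of its answer. For such a bucket, $1/\|z_{X_b}\|_2$ is the absolute value of a standard normal variable. So for every bucket,
$$
\mathbb P(\|z_{X_b}\|_2>t)\le1/t. \tag{10}
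$$

**One stage.** Bucket $b$ keeps candidate sets $X_b=S_{b,1}\supseteq S_{b,2}\supseteq\cdots$. In stage $\ell$, write $B=B_\ell$ and $S=S_{b,\ell}$. The bucket first sends a *pilot* $P$ and later sends *data* $W$:
$$
P=B^7\sum_{i\in S}\chi(i)z_i,\qquad W=B^3\sum_{i\in S}h(i)z_i .
$$
The signs $\chi(i)$ and labels $h(i)\in\{\pm1,\dots,\pm B\}^{25q_\ell}$ are uniform, and are drawn afresh at the time of sending.

From an estimate $\tilde P$ of $P$, the bucket computes $\hat\alpha_{b,\ell}=|\tilde P|/B^7$. From an estimate $\tilde W$ of $W$, it chooses a label $\hat h$ minimizing $\|\tilde W-B^3\hat\alpha_{b,\ell}\hat h\|_\infty$. It then sets $S_{b,\ell+1}=\{i\in S:h(i)=\pm\hat h\}$. The *reconstructions* of the two signals are
$$
\hat W=B^3\hat\alpha_{b,\ell}\hat h,\qquad\hat P=\operatorname{sign}(\tilde P)\,B^7\hat\alpha_{b,\ell+1}.
$$
Note that $\hat P$ uses the more precise pilot of the next stage.

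**Sharing queries.** Time proceeds in ticks. In each tick, at most one bucket sends a pilot of each stage, and at most one sends data of each stage.

- All data vectors of the tick are padded with zeros and added. We query the $25q$ entries of the sum and round the answers down to integers.
- Pilots whose stages are congruent modulo $q$ are added and queried together, with the exceptions stated below.

To estimate a signal, we take the answer that contains it and subtract the reconstructions of all signals of higher stage in that answer.

**Schedule.** Let $J=\max\{1,\lfloor\log_{16}K\rfloor\}$. A *phase* takes all buckets from the data of a stage $\ell_0$ to the pilot of stage $\ell_1=\ell_0+qJ$. Pilots of stage $1$, and pilots of the last stage of a phase, are queried alone. Put
$$
\delta_\ell=4^{1+\lceil(\ell_1-\ell)/q\rceil},\qquad d_{\ell_0}=0,\qquad d_{\ell+1}=d_\ell+\delta_\ell+2.
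$$
Bucket $b$ sends pilot $\ell>\ell_0$ at tick $b+d_\ell$ and estimates it $\delta_\ell$ ticks later. It sends data $\ell<\ell_1$ at tick $b+d_\ell+\delta_\ell+1$. Data are decoded within their tick, in decreasing order of stage.

This schedule is feasible. A higher pilot that shares a query with pilot $\ell$ has stage $j\ge\ell+q$. Its reconstruction is ready after $\delta_j+2+\delta_{j+1}\le\delta_\ell/2+2<\delta_\ell$ ticks.

A phase lasts $K+O(q4^J)=O(K)$ ticks and uses $O(qK)$ queries. We stop after the first phase with $B_{\ell_1}\ge n$, and return each candidate set that is a singleton. Only $O(q+L/\log q)$ stages are needed to reach $B_\ell\ge n$. The total number of queries is therefore
$$
O\Big(qK+\frac{KL}{J\log q}\Big)=O(F(K)).
$$

**Clean stages.** Call $i$ *strong* at stage $\ell$ if $|z_i|\ge1/B$, and *weak* otherwise. Call $(b,\ell)$ *clean* if all of the following hold:

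- $S_{b,\ell}$ has at most one strong index;
- its weak indices have $\sum z_i^2\le B^{-18}$;
- they contribute at most $1/B$ in absolute value to $P$ and to each entry of $W$.

At the final stage we omit all conditions on data. We claim that
$$
\mathbb P((b,\ell)\text{ is not clean})\le3/B \tag{11}
$$
for all $\ell\ge2$, and also for $\ell=1$ if the bucket has a dominant index.

Let $\ell\ge2$, $B'=B_{\ell-1}$ and $r=25q_{\ell-1}$, so that $(B')^r=B^{25}$. Condition on $z$. By (10) we may assume that $\|z_{X_b}\|_2\le B$. Then there are at most $B^4$ strong indices. Two of them share a label of stage $\ell-1$, up to sign, with probability at most $B^{-17}$.

For a weak $i\in S_{b,\ell-1}$, fix all randomness except its label at stage $\ell-1$. Its contribution to each data entry is at most $(B')^4/B<1/2$ in absolute value. So the rounded answers take at most $2^r$ values as this label varies. The decoded label depends only on those answers and on amplitude estimates from earlier ticks. Hence $i$ survives with probability at most $2\cdot2^r/(2B')^r=2B^{-25}$. This holds whether or not any earlier decoding was correct.

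By Markov's inequality, the second condition fails with probability at most $2B^{-5}$. Given the second condition, Chebyshev's inequality shows that the third fails with probability at most $2B^{-2}$. This proves (11) for $\ell\ge2$.

For $\ell=1$, we have $2/B\le\|z_{X_b}\|_2\le B$ with probability at least $1-2/B$. The dominant index is then strong, and the first two conditions follow from the choice of $\kappa$. The third follows as before.

**Good stages.** Call $(b,\ell)$ *good* if it is clean, $|\tilde P-P|\le B$ and $\|\tilde W-W\|_\infty\le B$. Let $\alpha$ be the magnitude of its strong entry, or zero if there is none. A good pair has $|\hat\alpha_{b,\ell}-\alpha|\le2B^{-6}$.

If there is a strong index $i$, the label $\operatorname{sign}(z_i)h(i)$ fits $\tilde W$ within $2B$, while distinct labels give vectors at least $B^2-1$ apart. So this label is decoded, $i$ survives, and $\tilde P$ has the correct sign. With or without a strong index, we get
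$$
\|\hat W-W\|_\infty\le2/B.
$$
If $(b,\ell+1)$ is also good, then $|\hat P-P|\le2/B$. Indeed, the next amplitude equals $\alpha$ if $\alpha>0$ and is at most $B^{-9}$ otherwise, and it is estimated within $2B_{\ell+1}^{-6}$.

The estimation error of a signal of stage $\ell$ has three sources. Rounding contributes at most $1$. Higher stages contribute at most $\sum_j2/B_j\le1$, provided that the pairs used in their reconstructions are good. Finally, a signal of stage $j<\ell$ from bucket $b'$ has conditional second moment at most
$$
B_j^{14}\|z_{X_{b'}}\|_2^2\le B^{1/2}\|z_{X_{b'}}\|_2^2.
$$
By (10) with $t=B^{1/4}$, its norm exceeds $B/(2\ell)$ with probability at most $B^{-1/4}+4\ell^2/B$. So the lower stages contribute at most $B/2$, except with probability $B^{-1/5}$.

Let $e_\ell$ be the largest probability that a pair $(b,\ell)$ is not good. For $\ell=1$, take the maximum only over buckets with a dominant index. We have shown that
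$$
e_\ell\le3/B_\ell+2B_\ell^{-1/5}+3\sum_{j>\ell}e_j .
$$
For large $B_1$, backward induction gives $e_\ell\le6B_\ell^{-1/5}$. A dominant index is therefore strong and survives every stage with probability at least $0.9$. Another index shares its last label, up to sign, with probability at most $2n\cdot n^{-25}$. This proves Lemma 8. $\square$

We now define Heavy. Let $r_*=\lceil\log_2(101M)\rceil$. In round $r=0,\dots,r_*-1$, hash the indices not yet returned uniformly into $\lceil400\kappa^{-2}M2^{-r}\rceil$ buckets, and apply Lemma 8. By (2), this uses $O(F(M))$ queries and returns $O(M)$ indices.

Put $\theta_r=2^r\eta^2$, and define
$$
Y_r(i)=\min\{x_i^2,\theta_r\}\,\mathbf 1(i\text{ is not returned before round }r),\qquad Y_r=\sum_iY_r(i).
$$
Suppose that $Y_r\le100M\eta^2$, and let $i$ be a remaining index with $x_i^2\ge\theta_r$. With probability at least $3/4$, the other indices $j$ in its bucket have $\sum Y_r(j)\le\kappa^2\theta_r$. None of these terms is then truncated, so $i$ is dominant. Hence $i$ is returned with probability at least $9/16>1/2$.

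It follows that each $Y_r(i)$ is a supermartingale when stopped at the first round with $Y_r>100M\eta^2$. Let $\mathcal E$ be the event that no $r\le r_*$ satisfies this inequality. Since $Y_0\le M\eta^2$, we have $\mathbb P(\mathcal E)\ge0.99$. On $\mathcal E$, every unreturned index has $Y_{r_*}(i)=x_i^2$, because $\theta_{r_*}>100M\eta^2$. The guarantee follows from $Y_0(i)\le\eta^2$. $\square$

### B.2 Proof of Lemma 2

Write $T=\log N$, $\lambda=\log(2K)$, $\omega=2+\min\{K,L/\lambda\}$ and $\gamma=p/8$. Throughout, $N$ is sufficiently large.

**Step 1: a counting bound.** We have $\Gamma\le N$ and $\sigma_i\ge(2N)^{-2/p}$. By Lemma 4, given the spikes, $u$ and $U$, the answers have density at most $(2\pi)^{-m/2}(2N)^{2m/p}$. With probability at least $0.99$ they lie in the ball of radius $2\Gamma\sqrt D$, whose volume is at most $(8\pi e\Gamma^2D/m)^{m/2}$.

Let $\mathcal F_y$ be events, indexed by answer vectors, that depend only on the spikes and $U$. Using $D\le\Gamma K$ and $(K/m)^{m/2}\le e^K$, we obtain for the actual answers $Y$,
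$$
\mathbb P(\mathcal F_Y)\le0.01+e^KN^{C_1m}\sup_y\mathbb P(\mathcal F_y), \tag{12}
$$
where $C_1$ depends only on $p$.

A fixed list contains $K$ or more spikes with probability at most $(|\Lambda|/N)^K/K!\le(e/\sqrt N)^K$. So (12) proves the lemma when $m\le K/(4C_1)$. We may therefore assume that $\Phi(K)$ exceeds a constant as large as we wish.

If $KR>T^{1/20}$, then $\log n\le2(KR)^{20}$. The hypothesis on $R$ then gives $L=O(\lambda+\log L)$, and so $\Phi(K)=O(1)$. Thus we may assume that $KR\le T^{1/20}$. In this case,
$$
\Gamma=T^2,\qquad D\le T^{1/20},\qquad L\le2\log T,\qquad m+1\le\min\Big\{T^{1/10},\ \frac{c'KL}{\lambda\log\omega}\Big\}, \tag{13}
$$
where the constant $c'$ can be made as small as we wish.

**Step 2: reduction to a Gaussian channel.** Let $v_i$ be the columns of the query matrix $V$. Put $\Sigma=\sum_i\sigma_i^2v_iv_i^\top$ and $\rho_i=\Gamma^2v_i^\top\Sigma^{-1}v_i$.

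First let $V$ be fixed. For $r=\Gamma,2\Gamma,4\Gamma,\dots$, up to the first value that is at least $N$, apply Lemma 6 to $\{i:NU_i\le r\}$ with $g=\lfloor\Gamma/(4m)\rfloor\ge T^{1.8}$. Except with probability $2T\cdot2^{-g}$, each such set leaves at most $\Gamma N/r$ indices uncovered. The last set covers all indices. An index covered at level $r$ has $\rho_i\le\Gamma^2(2r)^{4/p}$, and hence $(1+\rho_i)^\gamma\le2r$. Summing over levels, every block satisfies
$$
\frac1N\sum_{i\in\text{block}}(1+\rho_i)^\gamma\le2\Gamma+8T\Gamma\le T^4/2 .
$$
By (12) and (13), the same holds for the adaptive matrix $V$ with probability at least $0.98$.

Now condition on $U$. Orthonormalize the queries in the inner product $\sum_i\sigma_i^2v(i)v'(i)$, and let $a_t$ be $\Gamma$ times the $t$-th resulting query. The answers become
$$
y_t=\sum_ba_t(i_b)\,\bar u_b+z_t,\qquad\bar u=u/\Gamma,
$$
where the $z_t$ are independent standard normals, $a_t$ is a function of $y_{<t}$, and $\sum_ta_t(i)^2=\rho_i$.

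Append one more query, with $a_{m+1}=\sqrt N\,\mathbf 1_\Lambda$ and fresh noise, and write $m$ for $m+1$ from now on. Replace all queries by zero from the first time that the constraint
$$
\frac1N\sum_{i\in\text{block}}\Big(1+\sum_{s\le t}a_s(i)^2\Big)^\gamma\le T^4\qquad\text{for every block} \tag{14}
$$
would fail. The appended query adds at most $KN^{-1/4}$ to the left side. So the replacement occurs with overall probability at most $0.02$.

Define
$$
a_b^t=(a_s(i_b))_{s\le t}\in\mathbb R^t,\qquad\ell_b(t)=\log(1+\|a_b^t\|_2^2),\qquad\Sigma_t(S)=I_t+\sum_{b\in S}a_b^t(a_b^t)^\top .
$$
If no replacement occurs, every spike in $\Lambda$ has $\ell_b(m)\ge T$.

The density of $\bar u$ is at most $(5\Gamma)^D\le e^{T^{1/10}}$ times the standard normal density. So it suffices to take $\bar u\sim\mathcal N(0,I)$ and to prove that, under (14),
$$
\mathbb P\big(\ell_b(m)\ge T\text{ for at least }K\text{ blocks}\big)\le e^{-T^{1/5}}. \tag{15}
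$$

**Step 3: an information inequality.** Consider any sets $S_1\subseteq\dots\subseteq S_m\subseteq[D]$, any numbers $w_t\in[0,T]$, and any times $t_b\in\{0,\dots,m\}$ such that $b\notin S_s$ for $s<t_b$. We claim that, except with probability $e^{-T^{1/5}}$, the following holds for all such choices simultaneously:
$$
\Sigma_t([D])\preceq e^{w_t}\Sigma_t(S_t)\ \text{ for all }t\quad\Longrightarrow\quad\gamma\sum_b\ell_b(t_b)\le\sum_tw_t+\sqrt T. \tag{16}
$$

Given the spikes and $y_{<t}$, the answer $y_t$ has the conditional law of the last coordinate of $\mathcal N(0,\Sigma_t([D]))$. So $Z=y^\top\Sigma_m([D])^{-1}y$, the sum of the squared standardized innovations, is $\chi^2_m$. It exceeds $T^{1/4}$ with probability at most $2^{m/2}e^{-T^{1/4}/4}$.

Fix one choice with integer $w_t$. Let $\mu_t$ and $\tau_t^2$ be the conditional mean and variance of the last coordinate of $\mathcal N(0,\Sigma_t(S_t))$, given that the earlier ones equal $y_{<t}$. Define a law $Q$ under which the spikes are independent and uniform, and $y_t$ is drawn from $\mathcal N(\mu_t,e^{w_t}\tau_t^2)$.

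The true conditional variance is at least $\tau_t^2$. Under the premise of (16),
$$
(y_t-\mu_t)^2/\tau_t^2\le y_{\le t}^\top\Sigma_t(S_t)^{-1}y_{\le t}\le e^{w_t}Z.
$$
Hence $\log(d\mathbb P/dQ)\le\frac12\sum_tw_t+mZ/2$.

Under $Q$, the spike $i_b$ is independent of $y_{<t_b}$ and the other spikes jointly. Integrating out the spikes in decreasing order of $t_b$, and using (14), gives
$$
\mathbb E_Q\exp\Big(\gamma\sum_b\ell_b(t_b)\Big)\le T^{4D}.
$$
So the probability that the premise holds, $Z\le T^{1/4}$ and $\gamma\sum_b\ell_b(t_b)>\sum_tw_t+\sqrt T/2$ is at most
$$
\exp\big(mT^{1/4}/2+4D\log T-\sqrt T/2\big).
$$
There are at most $(m+1)^{2D}(T+2)^m$ choices with integers $w_t\le T+1$. Rounding the $w_t$ up costs at most $m\le\sqrt T/2$. A union bound and (13) prove the claim.

It remains to show that (16) excludes the event in (15). Suppose that (16) holds, and that $\mathcal K$ is a set of $K$ blocks with $\ell_b(m)\ge T$. This outcome is fixed for the rest of the proof.

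**Step 4: most blocks have their amplitude measured at most scales.** Let $\theta_j=\omega^j\sqrt T$, and let $J$ be the largest integer with $\theta_{J+1}\le T/2$. Since $\Phi(K)$ is large, (13) gives $J\ge L/(10\log\omega)$. For $b\in\mathcal K$ and $0\le j\le J+1$, let $t_{b,j}$ be the first time at which $\ell_b>\theta_j$.

For $B\subseteq\mathcal K$, put
$$
\pi_b(t)=\log\big(1+(a_b^t)^\top\Sigma_t(B\setminus\{b\})^{-1}a_b^t\big).
$$
This is nondecreasing in $t$ and at most $\ell_b(t)$. Call $(b,j)\in\mathcal K\times[J]$ *regular* if $\pi_b(t_{b,j+1}-1)>\theta_j$. We bound the number of irregular pairs with $b\notin B$ in two ways.

*Fix $j$.* Let $S_t$ consist of $B$, the blocks outside $\mathcal K$, and the blocks with $\pi_b(t)>\theta_j$. Then $\Sigma_t([D])\preceq(1+De^{\theta_j})\Sigma_t(S_t)$. Apply (16) with $w_t=2\theta_j$, taking $t_b=t_{b,j+1}$ for the irregular $b\notin B$ and $t_b=0$ for the other blocks. The number of such $b$ is at most $3m/(\gamma\omega)$.

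*Fix $b$.* For an irregular $j$, take $S_s=[D]\setminus\{b\}$ and $w_s=\pi_b(s)$ for $s<t_{b,j+1}$. For later $s$, take $S_s=[D]$ and $w_s=0$. Apply (16) with $t_b=t_{b,j+1}$ and all other times zero, and divide by $\theta_j$:
$$
\gamma\omega\le\omega^{-j}+\sum_{s:\ \ell_b(s)\le\theta_{j+1}}\min\{1,\ell_b(s)/\theta_j\}.
$$
When we sum over $j$, each $s$ contributes at most $3$. So at most $4m/(\gamma\omega)$ values of $j$ are irregular.

By (13), $m/\max\{J,K\}\le15c'\omega$. For small $c'$ and every $B$, the number of irregular pairs with $b\notin B$ is therefore at most
$$
\frac{4m\min\{J,K\}}{\gamma\omega}\le\frac{KJ}4 .
$$
Now choose $B\subseteq\mathcal K$ uniformly. The regularity of $(b,j)$ depends only on $B\setminus\{b\}$. So the expected numbers of regular pairs with $b\in B$ and with $b\notin B$ are equal, and both are at least $KJ/4$. Fix $B$ with at least $KJ/4$ regular pairs having $b\in B$.

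**Step 5: there are too few queries for these pairs.** Let $P_t$ be the identity plus the Gram matrix of $(a_b^t)_{b\in B}$. Then $(P_t)_{bb}=e^{\ell_b(t)}$, and the Schur complement formula gives $(P_t^{-1})_{bb}=e^{-\pi_b(t)}$. By Lemma 7, for $s<t$,
$$
\#\{b\in B:\ \pi_b(t)\ge\ell_b(s)+\log(2K)\}\le2(t-s). \tag{17}
$$

To each regular pair with $b\in B$, assign the interval $(t_{b,j-1}-1,\ t_{b,j+1}-1]$. Since $\theta_j\ge\theta_{j-1}+\log(2K)$, this interval is nonempty, and $b$ is counted in (17) for every window $(s,t]$ that contains it. For fixed $b$, each time lies in at most two of these intervals. Hence at most $2m$ intervals in total are longer than $K$.

Next let $w<2\min\{K,m\}$ be a power of two, and consider the intervals with length in $(w/2,w]$. Each lies in one of at most $3m/w$ windows $(lw,(l+2)w]\cap(0,m]$, with $l\ge0$ an integer. By (17), a window contains such intervals from at most $4w$ blocks. Each block contributes at most eight. So there are at most $96m$ such intervals.

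Summing over $w$ gives $KJ/4\le Cm\lambda$. By (13), the right side is at most $10Cc'KJ$, which is a contradiction for small $c'$. This proves (15) and the lemma. $\square$

### B.3 Proof of Lemma 3

The claim is trivial for $m=0$ or $m>D$, so assume that $1\le m\le D$ and that the queries are orthonormal. Write $\xi=\alpha+\beta$, with $\alpha=z+g$ and $\beta=z'+g'$. Here $z,z'$ are uniform on $\{0,1\}^D$ and $g,g'$ are uniform on $[-1,0]^D$, all independent. Consider the extended transcript $Y=(V\alpha,V\beta)$, where the query matrix $V$ is determined by the sum of the two halves.

**Information in the transcript.** Apply Lemma 4 in $\mathbb R^{2D}$, and then Lemma 5. The density of $Y$ at $w\in\mathbb R^{2m}$ is at most $2^{m+2}e^{-\|w\|_2^2/8}$. Hence $\mathbb Ee^{\|Y\|_2^2/16}\le C^m$, so $\mathbb E\|Y\|_2^2=O(m)$, and the differential entropy of $Y$ is at most $Cm$.

Given $(z,z')$, the density of $Y$ is at most $2^m$, by Lemma 4 and Ball's theorem. So $I(z,z';Y)\le Cm$. Put $I_b=I(z_b,z_b';Y)$. By independence of the coordinates,
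$$
\sum_bI_b\le Cm. \tag{18}
$$

**From a unit shift to a large one.** Fix $b$. For integers $s,t$, let $Q_{s,t}$ be the law of $Y$ when $(z_b,z_b')$ is replaced by $(s,t)$. Let $\bar Q$ be the original law of $Y$. Since KL divergence is at least $2\mathsf H^2$,
$$
\mathsf H^2(Q_{s,t},\bar Q)\le2I_b\qquad(s,t\in\{0,1\}). \tag{19}
$$

Let $v_b$ be column $b$ of $V$. Moving one unit from $\beta_b$ to $\alpha_b$ does not change the algorithm's input. Therefore the bijection $(y,y')\mapsto(y+v_b,y'-v_b)$, with $V=V(y+y')$, carries $Q_{s,t}$ to $Q_{s+1,t-1}$. So $\mathsf H(Q_{r,1-r},Q_{r+1,-r})$ does not depend on $r$. By (19) and the triangle inequality,
$$
\mathsf H(Q_{0,1},Q_{r,1-r})\le3r\sqrt{I_b}\qquad(r\ge0). \tag{20}
$$

By Lemma 4, the density of $Q_{s,t}$ is a product $f_sf'_t$ of two functions of the transcript, one indexed only by $s$ and the other only by $t$. Following [BJKS04], the inequality of arithmetic and geometric means gives
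$$
\int\sqrt{f_0f_r}\,(f_1'+f'_{1-r})\ge2\int\sqrt{f_0f_rf_1'f'_{1-r}} .
$$
In terms of Hellinger distance, this says that
$$
\mathsf H^2(Q_{0,1},Q_{r,1})+\mathsf H^2(Q_{0,1-r},Q_{r,1-r})\le2\mathsf H^2(Q_{0,1},Q_{r,1-r}).
$$
Together with (19) and (20), we obtain $\mathsf H(\bar Q,Q_{r,1})\le C(r+1)\sqrt{I_b}$.

Finally, $P_0$ is the law of $y+y'$ under $\bar Q$. The law $P_b$ is a mixture of the laws of $y+y'$ under $Q_{r,1}$ for $r\in\{h-1,h,h+1\}$. Since $\mathsf{TV}\le\sqrt2\,\mathsf H$, we get $\mathsf{TV}(P_0,P_b)\le Ch\sqrt{I_b}$. Squaring and summing with (18) proves the lemma. $\square$
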